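# Hysteresis in a Nonmonotone Remedy for the Maratos Effect: Linearly Convergent Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The SQP algorithm of Panier and Tits uses a second order correction only to initialize a nonmonotone line search. When convergence is superlinear, the correction switches itself off. We ask whether it still does so when convergence is linear, as with Gauss–Newton or constant Hessian approximations. The setting is an equality constrained problem, near a regular solution satisfying the second order sufficiency conditions. Suppose that the approximations converge to a limit that is not too small, and exclude certain borderline cases. We show that the fraction of iterations at which the correction is computed then tends to $0$, $1/4$, $1/2$ or $1$. Explicit inequalities tell which values are possible. All four can occur for the same problem and parameters, each from an open set of starting points.

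The cause is that a correction removes the infeasibility on which the nonmonotone test relies. We therefore apply only part of the correction and weaken the required decrease. The resulting algorithm is four-step monotone and, under the usual assumptions, globally convergent. Suppose it starts close to the solution and its matrices stay close to one for which the basic SQP iteration contracts, closeness depending on the penalty parameter $r$. Then it computes $O(\log r)$ corrections in all, and this order is optimal.

**Key words:** constrained optimization, sequential quadratic programming, Maratos effect, nonmonotone line search, linear convergence.

**AMS(MOS) subject classifications:** 90C30, 65K10.

## 1. Introduction.

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0, \tag{P}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ smooth and $m<n$. Sequential quadratic programming (SQP) is commonly globalized by a search on the exact penalty function

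$$w(x)=f(x)+r\|h(x)\|_1 .$$

Such a search may reject the basic step $x_{k+1}=x_k+d_k$ arbitrarily close to a solution, as Maratos observed [9]. The classical remedies are the watchdog technique [4] and the second order correction of Mayne and Polak [10], which costs an auxiliary function evaluation. Panier and Tits [11] compare $w(x_k+d_k)$ with the largest of the last four values of $w$, in the manner of Grippo, Lampariello and Lucidi [6], and compute the correction only if this test fails. They prove that it fails finitely often. Related results exist for feasible methods [2], minimax problems [14], other nonmonotone rules [7] and reduced Hessian methods with a watchdog [3]. All of these rest on superlinear convergence. Yet many SQP methods in use, Gauss–Newton methods among them, converge only linearly (see, e.g., [5]).

This paper asks whether the correction switches itself off in that case. Near a regular solution satisfying the second order sufficiency conditions, we obtain three answers. In the first two, the Hessian approximations $H_k$ are assumed large enough for the corrected unit step to pass an Armijo test.

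1. The correction stops if the linear rate is below a threshold of order $r^{-1/6}$. Suppose instead that the rate exceeds a threshold of the same order in every tangent direction, and that the constraints are curved in every such direction. Then four consecutive corrections cause all later iterations to be corrected (Theorem 3.5).
2. If $H_k$ converges then, borderline cases apart, the pattern of corrections is eventually periodic, with frequency $0$, $1/4$, $1/2$ or $1$. We determine when each can occur (Theorems 3.6 and 3.7).
3. A modified algorithm needs only $O(\log r)$ corrections locally, provided $H_k$ stays close enough to a matrix for which the basic iteration contracts. No choice of step lengths or second order corrections improves this order without letting $w$ exceed its initial value (Theorem 3.8 and Proposition 3.9).

One can also obtain full steps by changing the merit function [13], by relaxing the decrease test [1], or by adding summable tolerances to it as in [8]. Here we keep the function $w$ and the four-step monotonicity guaranteed in [11].

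The mechanism is as follows. Let the error contract by a factor $\kappa$ along a tangent direction, and let $E_k$ be the smooth part of $w(x_k)-w(x^*)$. A basic step leads to a value near $(\kappa^2+\chi)E_k$, where $\chi$ grows linearly with $r$. If the preceding steps were basic, the stored values of $w$ are inflated in the same proportion, and the test can succeed. If they were corrected, the largest stored value is near $\kappa^{-6}E_k$. When $\chi>\kappa^{-6}$, another correction is then required. The device meant to initialize the nonmonotone search thus prevents its initialization.

Section 2 states the two algorithms and Section 3 analyzes them. Section 4 contains examples and Section 5 some closing comments.

## 2. Two algorithms.

Write $J(x)=\frac{\partial h}{\partial x}(x)$. Given $x_k$ and a symmetric positive definite $H_k$, the direction $d_k$ and multiplier $\lambda_k$ solve

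$$H_kd_k+\nabla f(x_k)+J(x_k)^T\lambda_k=0,\qquad h(x_k)+J(x_k)d_k=0. \tag{2.1}$$

The correction $\tilde d_k$ minimizes $\langle z,H_kz\rangle$ subject to $h(x_k+d_k)+J(x_k)z=0$. It is replaced by zero if it is longer than $d_k$. Put

$$\Delta_k=\langle d_k,H_kd_k\rangle+r\|h(x_k)\|_1-\langle\lambda_k,h(x_k)\rangle,\qquad W_k=\max_{0\le \ell\le\min\{k,3\}}w(x_{k-\ell}).$$

For problem (P), the algorithm of [11] reads as follows.

**Algorithm 2.1.**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$.

*Data.* $x_0$, $H_0$.

*Step 0. Initialization.* Let $k=0$.

*Step 1. New iterate.*

i. Compute $d_k$, and stop if it vanishes.

ii. Take $x_{k+1}=x_k+d_k$ if
$$w(x_k+d_k)\le W_k-\alpha\Delta_k. \tag{2.2}$$

iii. Otherwise compute $\tilde d_k$ and take $x_{k+1}=x_k+t_kd_k+t_k^2\tilde d_k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$w(x_k+td_k+t^2\tilde d_k)\le W_k-t\alpha\Delta_k. \tag{2.3}$$

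*Step 2. Updates.* Choose $H_{k+1}$, replace $k$ by $k+1$, and return to Step 1. □

An iteration is called *basic* if Step 1 ii succeeds and *corrected* otherwise.

**Algorithm 2.2.** Make two changes in Algorithm 2.1.

(a) In (2.2) and (2.3), replace $\alpha\Delta_k$ by
$$\delta_k=\alpha\min\{1,\|d_k\|^{1/2}\}\langle d_k,H_kd_k\rangle .$$

(b) In Step 1 iii, before the arc search, let $w'=w(x_k+d_k)$ and $w''=w(x_k+d_k+\tilde d_k)$. If $w''\le W_k-2\delta_k$, put
$$\theta_k=\frac{w'-W_k+2\delta_k}{w'-w''}\in(0,1].$$
If moreover $w(x_k+d_k+\theta_k\tilde d_k)\le W_k-\delta_k$, take this point as $x_{k+1}$ and skip the arc search. □

**Remarks.**

(i) The fraction $\theta_k$ comes from linear interpolation and aims at the value $W_k-2\delta_k$. Thus nearly as much infeasibility is kept as the test allows.

(ii) A relaxed decrease requirement also appears in [14], where it serves to shorten the memory.

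## 3. Convergence analysis.

Throughout, the algorithms are assumed not to stop, and

$$\sigma_1I\preceq H_k\preceq\sigma_2I\quad\text{for all }k, \tag{3.1}$$

with $\sigma_1>0$. We set $t_k=1$ when there is no arc search.

### 3.1. Global convergence.

The assumptions of this subsection are those of [11].

**A1.** The functions $f$ and $h$ are continuously differentiable, and $J$ has full row rank everywhere.

**A2.** The level set $\{x: w(x)\le w(x_0)\}$ is compact.

**A3.** $\|\lambda_k\|_\infty\le r$ for all $k$.

**Theorem 3.1.** Under A1–A3, Algorithm 2.2 is well defined, $\{W_k\}$ is nonincreasing, and every accumulation point of $\{x_k\}$ is a KKT point.

*Proof.* We follow [6] and [11]. By A3, $\Delta_k\ge\langle d_k,H_kd_k\rangle\ge\delta_k/\alpha$. On the level set,

$$w(x_k+td_k+t^2\tilde d_k)\le w(x_k)-t\Delta_k+o(t)$$

uniformly. So the arc search terminates, and $t_k$ is bounded away from zero whenever $\|d_k\|$ is. Every iteration satisfies

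$$w(x_{k+1})\le W_k-t_k\delta_k,\qquad \|x_{k+1}-x_k\|\le2t_k\|d_k\|.$$

Hence $W_k$ decreases to a limit $W^*$.

Suppose $w(x_{j+1})\to W^*$ along some sequence of indices $j\to\infty$. Then $t_j\delta_j\to0$, so $t_jd_j\to0$, and $w(x_j)\to W^*$ by uniform continuity. Apply this four times, starting from the indices at which the maxima $W_k$ are attained. It follows that $t_kd_k\to0$ along the whole sequence. Therefore $d_k\to0$, and (2.1) gives the result. □

### 3.2. Local estimates.

From now on, A1–A3 are replaced by a local assumption.

**A4.** The functions $f$ and $h$ are three times continuously differentiable near a KKT point $x^*$ with multiplier $\lambda^*$. The matrix $J(x^*)$ has full row rank, the second order sufficiency conditions hold, and $r\ge r_0$ for a fixed $r_0>\|\lambda^*\|_\infty$.

Normalize so that $x^*=0$ and $f(0)=0$. Then

$$w=L+\varphi\circ h,\qquad L=f+\langle\lambda^*,h\rangle,\qquad \varphi(u)=r\|u\|_1-\langle\lambda^*,u\rangle .$$

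The function $\varphi$ is positively homogeneous, and $(r-\|\lambda^*\|_\infty)\|u\|_1\le\varphi(u)\le2r\|u\|_1$. Let $P$ be the orthogonal projector onto $T=\ker J(0)$. Define

$$G=P\nabla^2L(0)|_T,\qquad E(v)=\tfrac12\langle v,Gv\rangle,\qquad q(z)=\tfrac12h''(0)[z,z].$$

With a matrix $H$ we associate

$$B=PH|_T,\qquad K=I-B^{-1}G,\qquad A=B^{-1}P(H-\nabla^2L(0)),$$

and, for $v\in T$,

$$Q(v)=\langle Kv-v,B(Kv-v)\rangle,\qquad N(v)=\varphi(q(Kv-v)).$$

A subscript $k$ on these objects means $H=H_k$. We also write $v_k=Px_k$ and $E_k=E(v_k)$.

The map $K$ is self-adjoint for the inner product defined by $G$, and its eigenvalues are less than one. The map $A$ sends $\mathbb R^n$ into $T$ and agrees with $K$ on $T$. Its minimal polynomial therefore divides that of $K$ multiplied by the variable. Consequently $A^2$ is diagonalizable, and its eigenvalues are $0$ and the squares of those of $K$.

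Below, $c$ and $C$ denote positive constants independent of $r$. Constants in $O(\cdot)$ may depend on $r$.

**Lemma 3.2.** Let $d,\tilde d,\Delta$ be computed at a point $x$ near $0$ with a matrix satisfying (3.1). Let $v=Px$ and $x^\theta=x+d+\theta\tilde d$, $0\le\theta\le1$. Then, uniformly in $H$ and $\theta$,

$$x^\theta=Ax+O(\|x\|^2),\qquad c\|x\|\le\|d\|\le C\|x\|, \tag{3.2}$$

$$w(x)\ge c(\|x\|^2+\|h(x)\|), \tag{3.3}$$

$$w(x^\theta)=E(Ax)+(1-\theta)\varphi(q(Ax-x))+O(\|x\|^3). \tag{3.4}$$

Moreover, with $\doteq$ denoting equality up to $O(\|x\|w(x))$,

$$w(x)\doteq E(v)+\varphi(h(x)),\qquad \Delta\doteq Q(v)+\varphi(h(x)), \tag{3.5}$$

$$E(Px^\theta)\doteq E(Kv),\quad \varphi(h(x^\theta))\doteq(1-\theta)N(v),\quad w(x^\theta)\doteq E(Kv)+(1-\theta)N(v). \tag{3.6}$$

*Proof.* System (2.1) has a uniformly bounded inverse, so $d$ and $\lambda-\lambda^*$ are $O(\|x\|)$. Expanding it gives

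$$J(0)(x+d)=O(\|x\|^2),\qquad P(Hd+\nabla^2L(0)x)=O(\|x\|^2).$$

Hence $x+d=Ax+O(\|x\|^2)$. Since $A-I$ has a uniformly bounded inverse, the bounds on $\|d\|$ follow.

Next, $h(x+d)=q(d)+O(\|x\|^3)$. So $\tilde d=O(\|x\|^2)$, the correction is not reset to zero, and (3.2) holds. Also

$$h(x^\theta)=(1-\theta)h(x+d)+O(\|x\|^3)=(1-\theta)q(Ax-x)+O(\|x\|^3).$$

As $L(0)=0$ and $\nabla L(0)=0$, this yields (3.4).

Finally, $x-v=O(\|h(x)\|+\|x\|^2)$. Replacing $x$ by $v$ in a quadratic expression thus causes an error $O(\|x\|(\|h(x)\|+\|x\|^2))$. Applied to $L(x)$, this proves (3.3) for $r=r_0$, and hence for all $r\ge r_0$. The error is therefore $O(\|x\|w(x))$, as is $\langle\lambda-\lambda^*,h(x)\rangle$. This gives (3.5) and (3.6). □

For Algorithm 2.1 we shall assume that, for some $\alpha'>\alpha$,

$$\text{the eigenvalues of every }K_k\text{ are at least }2\alpha'-1. \tag{3.7}$$

This says $G\preceq2(1-\alpha')B_k$, the familiar condition for a unit step to pass an Armijo test in the absence of constraints. Since $E(Kv)=E(v)-Q(v)+E(Kv-v)$, it implies

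$$E(K_kv)+\alpha'Q_k(v)\le E(v). \tag{3.8}$$

Together with (3.1), it also bounds the spectral radii of the $K_k$ away from one.

**Lemma 3.3.** Let the $K_k$ have spectral radii at most $\rho\in(0,1)$, and let $x_{k_0}$ be close enough to $0$. For Algorithm 2.1, assume (3.7) as well. Then the following hold for $k\ge k_0$.

(i) A corrected iteration of Algorithm 2.1 has $t_k=1$.

(ii) A corrected iteration of Algorithm 2.2 accepts the point in (b), and $w(x_{k+1})\ge W_k-3\delta_k$.

(iii) $\|x_j\|\le C\bar\rho^{\,j-k}\|x_k\|$ for $j\ge k$, where $\bar\rho=(1+\rho)/2$.

*Proof.* By (3.5), (3.6) and (3.8),

$$w(x^1)+\alpha\Delta\le w(x)-(\alpha'-\alpha)Q(v)-(1-\alpha)\varphi(h(x))+O(\|x\|w(x)).$$

Since $Q\ge cE$, the right side is at most $w(x)$ near $0$. This gives (i) whenever $x_k$ is near $0$.

For (ii), we have $w''\le(\rho^2+O(\|x_k\|))w(x_k)$, while $\delta_k$ has exact order $\|x_k\|^{5/2}$. So $w''\le W_k-2\delta_k$ by (3.3). By (3.4), $w(x^\theta)$ is affine in $\theta$ up to $O(\|x\|^3)$. The value at the trial point is thus $W_k-2\delta_k+O(\|x_k\|^3)$, which lies between $W_k-3\delta_k$ and $W_k-\delta_k$.

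Finally, for $\Lambda$ large, every $A_k$ has norm at most $\rho$ with respect to the norm $E(Px)^{1/2}+\Lambda\|x-Px\|$. By (3.2), the steps just described contract this norm by the factor $\bar\rho$ near $0$. So the iterates stay near $0$, and (iii) holds. □

The last lemma is a quantitative form of the Poincaré–Perron theorem for difference equations (see [12]).

**Lemma 3.4.** Let $D$ be a diagonalizable $n\times n$ matrix with nonnegative eigenvalues. There is a $C$ such that, for each $\eta\in(0,\frac12]$, the following holds for some $\varepsilon>0$. Let nonzero vectors $z_j$ satisfy $\|z_{j+1}-Dz_j\|\le\varepsilon\|z_j\|$.

(i) For all $j$ outside at most $n$ intervals, each containing at most $C\log(1/\eta)$ integers, $z_j$ makes an angle at most $\eta$ with an eigenspace of $D$.

(ii) If $z_0$ makes an angle at most $\varepsilon$ with the eigenspace of the largest eigenvalue, every $z_j$ makes an angle at most $\eta$ with it.

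*Proof.* Let $\nu_0<\dots<\nu_s$ be the eigenvalues and $\Pi_0,\dots,\Pi_s$ the spectral projectors. The case $s=0$ is trivial. We work in the norm $|z|=\max_i\|\Pi_iz\|$, which changes $\varepsilon$ and $\eta$ only by constant factors. Fix $\tau<1$ larger than all the ratios $\nu_{i-1}/\nu_i$. For $1\le i\le s$, put

$$p_j^i=\frac{\max_{l<i}\|\Pi_lz_j\|}{\max_{l\ge i}\|\Pi_lz_j\|}\in[0,\infty].$$

If $p_j^i\le1/\eta$ and $\varepsilon$ is small enough, then

$$p_{j+1}^i\le\frac{\nu_{i-1}p_j^i+\varepsilon/\eta}{\nu_i-\varepsilon/\eta}\le\tau\max\{p_j^i,\eta\}.$$

For $i=s$ this proves (ii). For each $i$, it shows that the indices with $\eta<p_j^i\le1/\eta$ form an interval of at most $1+2\log(1/\eta)/\log(1/\tau)$ integers.

Let $j$ lie in none of these intervals, and choose $i$ with $\|\Pi_iz_j\|=|z_j|$. Where defined, $p_j^i\le1\le p_j^{i+1}$. Hence $p_j^i\le\eta$ and $p_j^{i+1}>1/\eta$, so that $|z_j-\Pi_iz_j|\le\eta|z_j|$. □

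### 3.3. Persistence of the correction in Algorithm 2.1.

We begin with matrices that need not converge.

**Theorem 3.5.** Assume A4 and (3.7). Suppose that, for all $k$ and all $v\in T$,

$$\rho_-^2E(v)\le E(K_kv)\le\rho_+^2E(v),\qquad \chi_-E(v)\le N_k(v)\le\chi_+E(v),$$

where $\rho_-\ge0$ and $0<\rho_+<1$. Let Algorithm 2.1 start close enough to $0$.

(i) If $\chi_+<(1-\alpha)(\rho_+^{-6}-1)$, every iteration $k\ge3$ is basic.

(ii) If $\chi_-\rho_-^6>1$, then after four consecutive corrected iterations every iteration is corrected. If in addition $x_0$ is feasible, all iterations are corrected.

*Proof.* Here $o(1)$ denotes quantities that tend to zero with $\|x_0\|$, uniformly in $k$.

(i) By (3.6), $E_{j+1}\le\rho_+^2E_j+o(1)w(x_j)$. By (3.3) and (3.4), $w(x_{j+1})=O(w(x_j))$. Hence $E_k\le(\rho_+^6+o(1))w(x_{k-3})$. Using (3.5), (3.6) and (3.8), we obtain

$$\begin{aligned}w(x_k+d_k)+\alpha\Delta_k&\le(1-\alpha+\chi_+)E_k+(\alpha+o(1))w(x_k)\\&\le\big((1-\alpha+\chi_+)\rho_+^6+\alpha+o(1)\big)W_k\le W_k .\end{aligned}$$

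(ii) If iteration $j$ is corrected, then $w(x_j+d_j)+\alpha\Delta_j>w(x_j)$. By (3.5) and (3.6), this forces $w(x_j)=O(E_j)$. Then (3.6) with $\theta=1$ gives

$$E_{j+1}\ge(\rho_-^2-o(1))E_j,\qquad w(x_{j+1})=(1+o(1))E_{j+1}.$$

For feasible $x_0$ we also have $w(x_0)=(1+o(1))E_0$.

Suppose now that each point entering $W_k$ either results from a corrected iteration or is a feasible $x_0$. Then $W_k\le(\rho_-^{-6}+o(1))E_k$, whereas $w(x_k+d_k)\ge(\chi_--o(1))E_k$. So iteration $k$ is corrected, and both claims follow by induction. □

If $q(v)\ne0$ for all nonzero $v\in T$, then $\chi_-$ and $\chi_+$ can both be taken of order $r$ for large $r$. The two thresholds on the rate are then of order $r^{-1/6}$.

For convergent matrices much more can be said. Let $K\xi=\kappa\xi$ with $E(\xi)=1$, $\kappa\ne0$ and $\kappa>2\alpha-1$. Define

$$g=\kappa^{-2}>1,\qquad b=\kappa^2+2\alpha(1-\kappa)\in(0,1),\qquad \chi=(1-\kappa)^2\varphi(q(\xi)), \tag{3.9}$$

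$$S=b+(1+\alpha g)\chi,\qquad M_2=\max\{g^3,\ g^2(1+g\chi)\},\qquad M_3=g^3(1+g\chi).$$

We exclude ties by requiring

$$b+\chi\ne g^3,\qquad S\ne M_2,\qquad S\ne M_3. \tag{3.10}$$

**Theorem 3.6.** Assume A4. Let Algorithm 2.1 generate $x_k\to0$, with $H_k\to H$. Suppose the eigenvalues of $K$ are simple, exceed $2\alpha-1$, and have distinct absolute values. Then either convergence is two-step superlinear and finitely many iterations are corrected, or the angle between $x_k$ and an eigenline $\mathbb R\xi$ of $K$ with eigenvalue $\kappa\neq0$ tends to zero.

In the latter case, assume (3.10). Then either $b+\chi>g^3$ and all iterations are eventually corrected, or the following holds for large $k$.

(a) If $S<M_2$, all iterations are basic.

(b) If $M_2<S<M_3$, the pattern repeats every four iterations, with zero, one or two corrections per period.

(c) If $S>M_3$, basic and corrected iterations alternate.

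In particular, the fraction of corrected iterations tends to $0$, $1/4$, $1/2$ or $1$.

*Proof.* By Lemmas 3.2 and 3.3, $x_{k+1}=Ax_k+o(\|x_k\|)$. Apply Lemma 3.4 with $D=A^2$ to tails of the even and odd subsequences. It shows that the angle between $x_k$ and the nearest eigenspace of $A^2$ tends to zero.

An eigenspace of $A^2$ with nonzero eigenvalue is an eigenline of $K$, which $A$ maps onto itself. Once such a line is the nearest eigenspace at a large index, it therefore remains so. If this never happens, then $x_{k+2}=o(\|x_k\|)$. In that case $\|x_k\|^2=o(W_k)$ by (3.3), so $w(x_k+d_k)+\alpha\Delta_k\le(\alpha+o(1))W_k$ and the corrections stop.

Consider the other case. Put $y_k=\varphi(h(x_k))/E_k$. Let $s_k=1$ if iteration $k$ is basic and $s_k=0$ if not. Since $\|x_{k+1}\|/\|x_k\|\to|\kappa|$, (3.4) gives $w(x_k)=O(E_k)$. We have $E(K\xi)=\kappa^2$, $Q(\xi)=2(1-\kappa)$ and $N(\xi)=\chi$. So (3.6) yields $E_k=(g+o(1))E_{k+1}$ and

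$$y_{k+1}=g\chi s_k+o(1). \tag{3.11}$$

After division by $E_k$, test (2.2) becomes

$$b+\chi+\alpha y_k+o(1)\le\max_{0\le\ell\le\min\{k,3\}}g^\ell(1+y_{k-\ell}). \tag{3.12}$$

If $s_k=0$ for all large $k$, then (3.10)–(3.12) give $b+\chi>g^3$.

Suppose instead that $s_k=1$ infinitely often. If $s_{k-2}=1$ and $s_{k-1}=0$, the left side of (3.12) is near $b+\chi$ and the right side is at least $g(1+g\chi)-o(1)$. Thus $s_k=1$ when $k$ is large. So eventually no two consecutive iterations are corrected.

It remains to find $s_k$ when $s_{k-1}=1$. The left side of (3.12) is then $S+o(1)$. The right side is $M_3+o(1)$ if $s_{k-4}=1$. If $s_{k-4}=0$, then $s_{k-3}=1$ and the right side is $M_2+o(1)$. This proves (a) and (c). In case (b) we obtain

$$s_k=0\iff s_{k-1}=1\ \text{ and }\ s_{k-4}=0. \tag{3.13}$$

Hence $s_k\ge s_{k-4}$, and $s_k$ is eventually constant on each residue class modulo four. Since zeros are not adjacent, a period contains at most two. □

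The next result shows that no behavior can be removed from this list.

**Theorem 3.7.** Assume A4, and let $H_k=\mathcal H(x_k)$ with $\mathcal H$ continuous. Let $H=\mathcal H(0)$ satisfy the hypotheses of Theorem 3.6. Suppose the eigenvalue $\kappa$ of $K$ of largest absolute value is nonzero and satisfies (3.10). Then each behavior allowed by Theorem 3.6 for this $\kappa$, including each of the three frequencies in (b), occurs for all $x_0$ in an open set having $0$ in its closure.

*Proof.* Fix $y\ge0$. Consider the points $x_0\neq0$ for which $\|x_0\|$, the angle with $\xi$, and $|y_0-y|$ are all less than $\varepsilon$. They form an open set. It has $0$ in its closure because $(Px,h(x))$ are local coordinates.

By Lemmas 3.3 and 3.4 (ii), the error terms in (3.11) and (3.12) tend to zero with $\varepsilon$, uniformly in $k\ge0$. So it suffices to choose $y$ such that these relations, without error terms, produce the desired pattern with strict inequalities.

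If $b+\chi>g^3$, the choice $y=0$ gives $s_k=0$ for all $k$.

A large $y$ gives $s_0=\dots=s_3=1$. By the preceding proof, all later iterations are then basic in cases (a) and (b), and they alternate in case (c).

Two patterns remain in case (b). There $S>g+\chi$, so $\alpha\chi>1-b$. Hence

$$\bar y=\frac{b+\chi-1}{1-\alpha}>\chi,\qquad 1+\bar y=b+\chi+\alpha\bar y,$$

and $s_0=0$ whenever $y<\bar y$.

Take $y$ slightly below $\bar y$. Then $g(1+y)>b+\chi$ and $g^2(1+y)>S$, so $(s_0,\dots,s_3)=(0,1,1,1)$.

Take instead $1+y$ slightly above $\max\{1,(b+\chi)/g\}$. Then $y<\bar y$ and $s_1=1$. At $k=2$, the right side of (3.12) is $\max\{g^2(1+y),g,1+g\chi\}<M_2<S$. So $s_2=0$, and then $s_3=1$.

By (3.13), both patterns repeat forever. □

If $q(\xi)\ne0$, then $b+\chi>g^3$ for all large $r$. Under the hypotheses of Theorem 3.7, every nonzero linear rate therefore permits perpetual correction once $r$ is large. If also $S<M_3$, the uncorrected sequence from the same starting point would satisfy (2.2) for all large $k$, by (3.12) with $s_k\equiv1$. The late corrections are then needed only because of the earlier ones.

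### 3.4. Termination of the correction in Algorithm 2.2.

For the modified algorithm we need neither simple eigenvalues, nor (3.7), nor convergence of the matrices.

**Theorem 3.8.** Assume A4. Let $H$ be symmetric positive definite, and let $K$ have spectral radius $\rho<1$. There is a constant $C$ such that, for each $r\ge r_0$, the following holds for some $\varepsilon>0$. If

$$\|x_{k_0}\|\le\varepsilon\qquad\text{and}\qquad\|H_k-H\|\le\varepsilon\quad\text{for all }k\ge k_0,$$

then the iterates of Algorithm 2.2 converge to $0$, and at most $C\log(2+r)$ of the iterations $k\ge k_0$ are corrected.

In particular, if $H_k\to H$ and $0$ is an accumulation point of $\{x_k\}$, then eventually $x_{k+1}=x_k+d_k$ and no auxiliary point is evaluated.

*Proof.* Lemma 3.3 applies with any fixed number in $(\rho,1)$ in place of $\rho$, and gives convergence. Below, all indices are at least $k_0$, and $o(1)$ tends to zero with $\varepsilon$ for fixed $r$. Put

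$$F(z)=E(Az)+\varphi(q(Az-z)).$$

This function is nonnegative and homogeneous of degree two. It satisfies

$$|F(z)-F(z')|\le C(1+r)(\|z\|+\|z'\|)\|z-z'\|, \tag{3.14}$$

and (3.4) gives

$$w(x_k+d_k)=F(x_k)+o(1)\|x_k\|^2. \tag{3.15}$$

We treat each parity of $k$ separately.

*Runs of corrections are short.* Let iterations $k,k+2,\dots,k+2\ell$ be corrected. For each of these indices $j$, Lemma 3.3 (ii) gives

$$W_{j+2}\ge w(x_{j+1})\ge W_j-3\delta_j .$$

By Lemma 3.3 (iii), $\sum_{j\ge k}\delta_j\le C\|x_k\|^{5/2}$. Hence $W_{k+2\ell}\ge c\|x_k\|^2$ by (3.3). On the other hand, the test fails at $k+2\ell$, so

$$W_{k+2\ell}\le C(1+r)\|x_{k+2\ell}\|^2\le C(1+r)\bar\rho^{\,4\ell}\|x_k\|^2 .$$

Thus a run has at most $\bar\ell=C\log(2+r)$ terms.

*New runs start in few places.* Fix $\eta\in(0,\frac12]$. Call $k$ *aligned* if $x_k$ makes an angle at most $\eta$ with an eigenspace of $A^2$. Let $\nu\in[0,\rho^2]$ be the corresponding eigenvalue. Since $x_{k+2}=A^2x_k+o(1)\|x_k\|$, we then have $\|x_{k+2}-\nu x_k\|\le C\eta\|x_k\|$ for small $\varepsilon$. By (3.14) and (3.15),

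$$w(x_{k+2}+d_{k+2})+\delta_{k+2}\le\rho^4F(x_k)+C(1+r)\eta\|x_k\|^2. \tag{3.16}$$

Suppose that iteration $k$ is also basic. Both $w(x_k)$ and $w(x_{k+1})$ enter $W_{k+2}$. So (3.3) and (3.15) give

$$\|x_k\|^2\le CW_{k+2},\qquad F(x_k)\le(1+o(1))W_{k+2}.$$

The right side of (3.16) is therefore at most $(\rho^4+C(1+r)\eta+o(1))W_{k+2}$. Choose $\eta=c/(2+r)$ with $c$ small, and then choose $\varepsilon$ small. With these choices, iteration $k+2$ is basic whenever $k$ is aligned and basic.

*Counting.* Within a parity class, a maximal run of corrections can thus begin only at the first index or immediately after an index that is not aligned. By Lemma 3.4 (i), the latter indices lie in at most $n$ intervals of at most $C\log(2+r)$ terms each. Extend each interval by $\bar\ell$ terms to the right, and add the first $\bar\ell$ terms of the class. The resulting set contains every corrected index and has at most $C\log(2+r)$ elements. □

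The logarithm cannot be avoided by any choice of step lengths, corrections or memory.

**Proposition 3.9.** Assume A4. Let $K\xi=\kappa\xi$ with $\kappa\in(0,1)$, $E(\xi)=1$ and $q(\xi)\ne0$, and define $\chi$ by (3.9), so that $\chi\ge cr$. Fix $r$ and $\Gamma>0$. Consider any sequence satisfying

$$w(x_k)\le w(x_0),\qquad\|x_{k+1}-x_k-t_kd_k\|\le\Gamma\|d_k\|^2,\qquad t_k\in[0,1].$$

Let $x_0\ne0$ be feasible, and let $\|x_0\|$, the angle between $x_0$ and $\xi$, and $\sup_k\|H_k-H\|$ be small enough. Then

$$x_{k+1}\ne x_k+d_k\qquad\text{for }\ 0\le k\le\frac{\log\chi}{2\log(1/\kappa)} .$$

*Proof.* In this finite range, (3.2) gives $x_k=\pi_kx_0+o(\|x_0\|)$, where

$$\pi_k=\prod_{j<k}\big(1-t_j(1-\kappa)\big)\ge\kappa^k .$$

By (3.4) and (3.5), $w(x_k+d_k)=\big(\pi_k^2(\kappa^2+\chi)+o(1)\big)w(x_0)$. Since $\kappa^{2k}\chi\ge1$, this exceeds $w(x_0)$. □

## 4. Some examples.

Both examples use the problem from [4] that was tested in [11],

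$$\min\ -x_1+10(x_1^2+x_2^2-1)\quad\text{s.t.}\quad x_1^2+x_2^2-1=0,$$

with the value $\alpha=0.3$ used there. Here $x^*=(1,0)^T$, $\lambda^*=-9.5$ and $\nabla^2L=I$. For $H=\mu I$,

$$\kappa=1-\frac1\mu,\qquad\chi=\frac{2r+19}{\mu^2}.$$

The numbers below come from these formulas, not from computer runs.

**Example 4.1 (constant matrices).** Take $\mu=20$, so that $H$ is the Hessian of the objective. Then $\kappa=0.95$, and $S<M_2$ for every admissible $r$. For $r\ge77$ we also have $b+\chi>g^3$. By Theorem 3.7, Algorithm 2.1 then corrects at every iteration from one open set of starting points, and at none from another.

Now take $\mu=25$ and $r=2000$. Then

$$g^3\approx1.28<b+\chi\approx7.38,\qquad M_2\approx9.39<S\approx9.47<M_3\approx10.19 .$$

Each of the frequencies $0$, $1/4$, $1/2$ and $1$ occurs from an open set of starting points.

For either matrix, Algorithm 2.2 corrects finitely often from every starting point near $x^*$.

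**Example 4.2 (fluctuating matrices).** Let $r=20000$ and $H_k=\mu_kI$, where the $\mu_k$ are independent and equal to $5$ or $100$ with probability $1/2$. We claim that, from every point near $x^*$ and off the horizontal axis, Algorithm 2.1 almost surely ends by correcting at every iteration.

By symmetry, the second coordinate of $x^\theta$ vanishes when that of $x$ does. Hence $v_{k+1}=(\kappa_k+O(\|x_k-x^*\|))v_k$, with $\kappa_k\in\{0.8,0.99\}$. By (3.2), the ratio $a_k=\|x_k-x^*\|/\|v_k\|$ satisfies $a_{k+1}\le1+o(1)a_k$, so it is bounded. The errors in (3.5) and (3.6) are therefore $o(E_k)$.

Almost surely there are arbitrarily large $k$ with $\mu_{k-4}=\dots=\mu_{k-1}=100$ and $\mu_k=\dots=\mu_{k+3}=5$. The two values of $\chi$ are $4.0019$ and $1600.76$. With $w$ measured from $w(x^*)$, (3.6) gives, for such $k$ and $0\le i\le3$,

$$W_{k+i}\le W_k\le6E_k,\qquad w(x_{k+i}+d_{k+i})\ge400E_k .$$

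So four consecutive iterations are corrected. Since $4.0019\cdot0.8^6>1$, Theorem 3.5 (ii) proves the claim.

The same estimates show that the basic iteration itself is not eventually four-step monotone here. Some restriction on the variation of $H_k$ is thus necessary in Theorem 3.8.

## 5. Concluding remarks.

A nonmonotone test accepts an SQP step because earlier steps have left comparable infeasibility in its memory. A full correction erases that record. Superlinear convergence makes up for the loss, but linear convergence need not, and the correction can then recur forever. Along an eigenline this does not change the linear rate. It does cost up to one auxiliary evaluation per iteration, which is the cost the nonmonotone search was introduced to remove. Correcting only as much as a weakened test requires preserves the record and restores the original purpose of the scheme.

The analysis has been limited to equality constraints. Theorem 3.6 does not classify ties in (3.10) or eigenvalues of equal absolute value. In Theorem 3.8 the constant $C$ depends on the spectrum of $K$, and the tolerance $\varepsilon$ depends on $r$. The practical merit of Algorithm 2.2 has not been tested.
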